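# Stable Steps, Exploding Gradients: A Dichotomy for Projected Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Helm, Doerr, Gijsbrechts and Minner (2026) train production policies by differentiating through a projection of order-up-to targets onto material and capacity constraints. One projection never amplifies a change in its target. We ask in which networks a long sequence of projections, coupled through inventories, is similarly benign.

**Methodology/results:** We classify all feed-forward networks. If every constraint cluster has one of three explicit forms, trajectory derivatives grow at most polynomially in the horizon, with a sharp exponent. Otherwise they grow exponentially for suitable capacities and base-stock levels, whatever the projection weights and lead times. A resource shared by an item and one of its components also allows exponential growth, for all weights outside a hyperplane. In one three-item network with constant base-stock levels, derivatives explode on every demand path in a given range, although the expected gradient stays bounded.

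**Managerial implications:** Exposure to exploding gradients can be checked from the bill of materials and the resource assignment before training. Partial component commonality is enough to create it. Six of the seven network structures in the cost experiments of Helm et al. are exposed, including the ASML network.

## 1. Introduction

Pathwise gradients are an effective way to learn inventory policies (Madeka et al. 2022, Alvo et al. 2023). Helm et al. (2026) extend the approach to interacting hard constraints. Their decision rule proposes echelon base-stock levels, and a quadratic program (QP) projects the resulting orders onto the feasible set. They show that the Jacobian of this projection with respect to its target is nonexpansive.

That guarantee concerns one of two channels. A production decision also changes the material available later, and hence the right-hand sides of later QPs. Backpropagation multiplies the two channels together over the whole horizon. When does this product remain moderate?

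The ASML benchmark shows what can go wrong. Component 11 is used by end items 12, 13 and 14, whereas component 9 is used only by 12 and 13. Suppose one extra unit of item 12 has been produced, and consider the next four periods.

1. Item 14 is produced until component 11 runs out. It falls one unit behind.
2. Item 13 is produced until component 9 runs out. It also falls one unit behind.
3. There is now a spare unit of component 11. Item 12 is produced until that component runs out, and moves two units ahead.
4. Items 13 and 14 return to their base-stock levels.

The perturbation has doubled, and the cycle can be repeated. We determine exactly which feed-forward networks admit such a mechanism. Our contributions are:

- A polynomial–exponential dichotomy for feed-forward networks with arbitrary nonnegative coefficients. The dividing line does not depend on the weights or lead times (Theorem 1).
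- Exponential growth for every cyclic resource structure, apart from one hyperplane of weights (Theorem 2).
- Two results for constant base-stock levels and i.i.d. demand. High moments of the derivative grow exponentially on a benchmark instance (Proposition 1), and the variance does so in an uncapacitated network (Proposition 2).

## 2. Literature

### 2.1. Pathwise Derivatives in Inventory Systems

Glasserman and Tayur (1995) establish the validity of sample-path derivatives for capacitated multi-echelon base-stock systems. Bispo and Tayur (2001) extend this analysis to re-entrant lines. Madeka et al. (2022) and Alvo et al. (2023) use such derivatives to train neural policies. Helm et al. (2026) add a QP layer in the sense of Amos and Kolter (2017). We adopt their model and their decomposition of the QP into clusters.

### 2.2. Sensitivity of Constrained Dynamics

Chaotic dynamics are known to inflate the variance of pathwise gradients (Parmas et al. 2018, Metz et al. 2021, Suh et al. 2022). He (2026) reports heavy tails empirically in simulations with embedded optimizers. Particular switched production systems are chaotic (Chase et al. 1993, Katzorke and Pikovsky 2000).

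On the positive side, Sharifnassab et al. (2020) bound the sensitivity of piecewise constant subgradient flows, including max-weight fluid models. Dupuis and Ishii (1991) and Lipshutz and Ramanan (2018) control Skorokhod maps and their derivatives through a norm adapted to the constraints. We borrow that idea for our upper bound.

### 2.3. Research Gap

To our knowledge, no earlier result characterizes the bills of materials and resource structures under which base-stock derivatives can explode. Nonexpansiveness does not settle the matter. Capacity restricts production per period, whereas material restricts cumulative production. When both kinds of constraint bind, the step from one period to the next need not be an orthogonal projection.

## 3. Preliminaries

### 3.1. Problem Setting

There are $n$ items with lead times $\tau_i\ge1$. One unit of item $j$ uses $A_{ij}\ge0$ units of component $i$ and $C_{gj}\ge0$ units of resource $g$, which has capacity $k_g>0$. The bill of materials (BOM) is acyclic. End items face demand $\xi_t$, and shortages are backordered.

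Let $E_t$ be the vector of echelon inventory positions, $o_t$ the on-hand inventories, and $B_t$ the base-stock levels. Given $W=\operatorname{diag}(w)$ with $w>0$, the release $x_t$ is the $W$-projection of $(B_t-E_t)^+$ onto

$$\{x\ge0:\ (Ax)_i\le o_{i,t}\text{ for all components }i,\ \ Cx\le k\}.$$

The positive part can be dropped, since an item with a nonpositive target is not released in either case.

Write $X_t=\sum_{s\le t}x_s$, with $X_t=0$ for $t\le0$. Let $\bar o_{i,t}$ be the initial stock of $i$ plus the part of its initial pipeline received by period $t$. Echelon positions satisfy $E_{t+1}=E_t+x_t-(I-A)^{-1}\xi_t$. Hence $X_t$ is the point nearest to $B_t-E_1+(I-A)^{-1}\sum_{s<t}\xi_s$ subject to

$$(AX)_i\le\bar o_{i,t}+X_{i,t-\tau_i},\qquad C(X-X_{t-1})\le k,\qquad X\ge X_{t-1}.\tag{1}$$

We call these the *material*, *capacity* and *nonnegativity* rows. The *support* of a row is the set of items with a nonzero coefficient in it.

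Our object of study is

$$\Lambda(T)=\sup\ \max_{s\le t\le T}\Big\|\frac{\partial X_t}{\partial B_s}\Big\|_\infty .$$

The supremum runs over initial states, demand paths and level sequences at which the trajectory is differentiable. Levels are thus treated as inputs, as they are for constant, seasonal and forecast-based rules. A rule that also reads the inventory state adds its own feedback, which $\Lambda$ does not measure.

### 3.2. The Derivative Recursion

Let $v_t$ be the derivative of $X_t$ when the levels move in direction $(g_t)$. Given a linearly independent set $S_t$ of rows, consider the recursion with $v_t=0$ for $t\le0$ and

$$v_t=\arg\min_v\|v-g_t\|_W\quad\text{s.t.}\quad
\begin{cases}(Av)_i=v_{i,t-\tau_i}&\text{for material rows in }S_t,\\ c\cdot v=c\cdot v_{t-1}&\text{for all other rows }c\in S_t.\end{cases}\tag{2}$$

All proofs are in the Appendix.

**Lemma 1 (Linearization).** *Wherever the trajectory is differentiable, its derivative satisfies (2) for some sets $S_t$.*

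**Lemma 2 (Implementation).** *Take a feasible release plan, and let $J_t$ be the support of $x_t$. Let $R_t$ consist of the tight material and capacity rows that meet $J_t$, and suppose their restrictions to $J_t$ are linearly independent. Then some level sequence implements the plan. The trajectory is differentiable there and satisfies (2), with $S_t$ consisting of $R_t$ and the nonnegativity rows outside $J_t$.*

## 4. Worst-Case Gradient Growth

### 4.1. Feed-Forward Networks

Link two items if they occur in a common material or capacity row. The connected components are the *clusters*. A network is *feed-forward* if its clusters can be ordered so that every component lies in an earlier cluster than its users. Its *depth* $d$ is the largest number of clusters in a chain in which each supplies the next. For example, a network is feed-forward if BOM arcs join consecutive levels and each resource serves one level.

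A cluster is *binary* if rescaling its items and rows by positive factors makes all its material and capacity coefficients 0 or 1.

**Definition 1 (Tame cluster).** A cluster is *tame* if it has one of the following forms.

- *Source:* It has no material row.
- *Nested:* It is binary, any two capacity supports are nested or disjoint, and each material row involves either one item or the whole cluster.
- *Paired:* It is binary, each capacity row involves one item, and each material row involves at most two.

Tameness can be checked in polynomial time. Serial, assembly and distribution systems with dedicated resources have only tame clusters.

**Theorem 1 (Dichotomy).** *Fix a feed-forward network of depth $d$, positive weights and lead times.*

*(a) If every cluster is tame, then $\Lambda(T)\le\kappa T^{d-1}$ for all capacities, where $\kappa$ depends only on $A$, $C$ and $W$.*

*(b) Otherwise there are capacities and constants $\kappa>0$, $\gamma>1$ such that $\Lambda(T)\ge\kappa\gamma^T$ for all $T$.*

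*(c) For every $d$, some network of depth $d$ with tame clusters attains the order $T^{d-1}$.*

The obstructions can be very small. For instance, part (b) applies to two products that each use one unit of a common component and share a machine with unequal processing times.

Part (b) also reaches the quantities used in training. Its proof shows that the derivative of a period's cost explodes when holding costs are positive. If $A$ and $C$ are rational, the plans in the proof can be scaled to integers. The integer mapping of Helm et al. leaves an integer projection unchanged, so their straight-through estimator then returns the same derivatives.

### 4.2. Cyclic Resources

Following Helm et al., call a resource structure *cyclic* if some resource serves both an item and one of its direct or indirect components. Such a network is never feed-forward.

**Theorem 2 (Cyclic resources).** *Fix a network with a cyclic resource structure. For all lead times and all weights outside at most one hyperplane, there are capacities and constants $\kappa>0$, $\gamma>1$ such that $\Lambda(T)\ge\kappa\gamma^T$ for all $T$. The exceptional hyperplane cannot always be removed.*

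## 5. Applications

### 5.1. Benchmark Networks

The table classifies the structures in the cost experiments of Helm et al., using their item numbers and weights. "Exponential" means for suitable capacities.

| Network | Reason | Growth |
|---|---|---|
| 3 items, noncyclic | $\{1\}$ is a source and $\{2,3\}$ is nested | $O(T)$ |
| 3 items, cyclic | Item 2 shares a resource with its component 1 | Exponential |
| 10 items, noncyclic | Component 5 serves $\{1,2\}$; resource A serves $\{1,2,3,4\}$ | Exponential |
| 10 items, cyclic | Item 2 shares a resource with its component 6 | Exponential |
| 40 items, noncyclic | Component 7 serves $\{1,2\}$; resource A serves $\{1,2,3\}$ | Exponential |
| 40 items, cyclic | Item 6 shares a resource with its indirect component 18 | Exponential |
| ASML | Component 9 serves $\{12,13\}$; component 11 serves $\{12,13,14\}$ | Exponential |

The exceptional hyperplanes of the two smaller cyclic networks are $w_1=w_2$ and $w_6=w_2$. The benchmark weights avoid both. The 40-item cyclic network has no exception.

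The ASML cycle of Section 1 needs releases of at most five units, so it fits the actual capacities. It produces a derivative of $2^{14}$ within the 60-month horizon. In each of its periods, the end-item targets are feasible or only one of them is positive. The doubling therefore persists under any clusterwise feasibility layer that keeps feasible targets and cuts a lone target to the largest feasible quantity.

Time-varying levels are not essential. The three-item cyclic benchmark has unit lead times, weights $w\propto(2,6,3)$, and constraints $x_1+x_2\le4$, $x_3\le2$ and $x_2+x_3\le o_1$.

**Proposition 1 (Constant levels).** *In this instance, take constant levels with $B_1-B_2-B_3=2$ and initial shortfall $B-E=(12,4,10)$. If demand is i.i.d. with full support on $\mathbb N_0^2$, there is $\alpha>0$ such that*

$$\Pr\Big(\frac{\partial X_{3,8N}}{\partial B_1}=-\frac{2^N-1}{2}\Big)\ge\alpha^N\qquad\text{for all }N\ge1.$$

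Here and below, subscripts on constant levels denote items. The proposition implies that all sufficiently high moments grow exponentially. For the benchmark demand laws the resulting $\alpha$ is tiny, so it says nothing about the variance there.

### 5.2. Explosion on Every Demand Path

Consider three items with unit lead times and no capacity limits. Subassembly 2 uses one unit of part 1. End item 3 uses one subassembly and two further units of part 1.

Assume $3\xi_t\in[m,M]$ with $m>0$, and put $L=\lceil2M/m\rceil$. Start with no component stock and with end-item inventory $e$. Write $\beta_i=B_i-B_1/3$, and take constant levels in the nonempty open set

$$0<B_1-3e<M,\qquad\beta_2>2M,\qquad w_3(\beta_3-M)>2w_2(\beta_2+M).\tag{3}$$

Let $V_T$ be the average cost over $T$ periods, with positive holding costs $h_i$ and backorder cost $p$.

**Proposition 2 (Exponential variance).** *Under (3), inventories stay bounded and the following hold.*

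*(a) For every demand path and every $T\ge3$, outside finitely many values of $B_1$,*
$$|\partial o_{2,T}/\partial B_1|\ge2^{\lfloor(T-3)/L\rfloor}.$$

*(b) If demand is i.i.d. with a density of bounded variation, then $\mathbb E[\partial V_T/\partial B_1]$ is bounded in $T$. However, for some $\kappa>0$ and all large $T$,*
$$\max_{T-L\le t\le T}\operatorname{Var}(\partial V_t/\partial B_1)\ge\kappa\,4^{T/L}/T^2 .$$

For example, with demand uniform on $[9,11]$, the inventory derivative in period 60 almost surely has magnitude at least $2^{19}$.

## 6. Conclusion

In a feed-forward network, projected base-stock policies have polynomially bounded derivatives for all capacities exactly when every cluster is a source, nested or paired. Changing the projection weights does not move this boundary. Cyclic resources allow exponential growth for almost all weights.

These worst-case statements are compatible with the successful training reported by Helm et al., whose implementation also clips gradients. They show that a general stability guarantee must restrict the network or the trajectories that the policy visits. Proposition 2 shows that random demand alone does not supply such a guarantee.

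Two questions remain open. We have not classified networks that are neither feed-forward nor cyclic in their resources, a class that contains the network of Proposition 2. We also do not know which feed-forward networks can have exponential variance under constant levels and i.i.d. demand.

## Appendix. Proofs

### Proof of Lemma 1

The minimizer of a strictly convex QP is a continuous, piecewise affine function of its linear term and right-hand side wherever it is feasible (Bemporad et al. 2002). The trajectory is therefore continuous and piecewise affine in the levels. In particular, it is affine near any point of differentiability.

By Carathéodory's theorem, each period's multipliers can be supported on linearly independent tight rows. The release then solves the problem that has only these rows, imposed as equalities. Each sequence of such row sets defines an affine map whose derivative satisfies (2). There are finitely many sequences, so one of these maps agrees with the trajectory on a set of positive measure near the given point. It has the same derivative. ∎

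### Proof of Lemma 2

Along the plan, set $B_t=E_t+z_t$, where

$$z_{j,t}=x_{j,t}+w_j^{-1}\sum_{r\in R_t}r_j\quad(j\in J_t),\qquad z_{j,t}=-1\quad(j\notin J_t).$$

By continuity, negative targets remain negative for nearby levels. Those items stay idle and can be deleted, together with the rows that miss $J_t$. In the remaining QP, $x_t$ satisfies the optimality conditions with multiplier 1 on each row of $R_t$. Independence and strict complementarity make this active set locally constant, which gives (2).

Raising the initial end-item inventories makes all levels positive without affecting the plan. ∎

### Proof of Theorem 1(a)

Recursion (2) separates over clusters. For a cluster $K$ and independent rows $S$, let $F_Su$ be the vector $v$ of least $W$-norm with $a\cdot v=0$ for material rows $a\in S$ and $c\cdot v=c\cdot u$ for the other rows $c\in S$. We give a norm in which every $F_S$ is nonexpansive. Rescaling items only changes $W$, so binary clusters may be assumed to have 0/1 rows.

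*Source.* Here $F_S$ is a $W$-orthogonal projection.

*Paired.* Use the maximum norm. The selected two-item rows form a graph, and $|v_j|$ is constant on each of its connected components, including isolated items. If a component carries an equation $v_j=u_j$, this constant is $|u_j|$. Otherwise its equations are homogeneous and the constant is zero.

*Nested.* Use the norm

$$N(v)=\max\Big\{\sum_jv_j^+,\ \sum_jv_j^-\Big\}=\tfrac12\Big(\|v\|_1+\Big|\sum_jv_j\Big|\Big),$$

and write $v(U)=\sum_{j\in U}v_j$. The selected supports are distinct, and any two are nested or disjoint. For such a support $U$, let $U^\circ$ be $U$ minus all selected supports strictly inside it. This set is nonempty by independence. The equations fix the sums $v(U^\circ)$ and nothing else. Thus $v$ has constant sign on each $U^\circ$ and vanishes outside the selected supports.

A one-item material row gives $v(U^\circ)=0$. A nonmaterial row gives $v(U^\circ)=u(U^*)$, where $U^*$ is $U$ minus the selected nonmaterial supports strictly inside it. The sets $U^*$ are disjoint. Together, these rows therefore contribute positive mass at most $\sum u_j^+$ and negative mass at most $\sum u_j^-$. A material row with support $K$, if selected, raises the smaller mass to the larger one. Hence $N(v)\le N(u)$.

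*Induction over clusters.* Let $g$ be a unit impulse in one period. There are finitely many sets $S$, so (2) gives, in the cluster's norm,

$$\|v_t^K\|\le\|v_{t-1}^K\|+\kappa_0\Big(\|g_t\|_\infty+\max_{i\text{ supplies }K}|v_{i,t-\tau_i}|\Big),$$

where $\kappa_0$ depends only on $A$, $C$ and $W$. Source clusters are thus $O(1)$. By summation, a cluster whose longest supply chain has $\ell$ clusters is $O(T^{\ell-1})$. ∎

### Proof of Theorem 1(b)

In this proof, "row" means a material or capacity row. A row is *shared* if its support has at least two items.

**Step 0: Moves.** A *gadget* consists of some items and rows of one cluster $K$, with capacities for its capacity rows. Take a set $J$ of its items and a set $R$ of its rows that is independent on $J$. The *move* $[R;J]$ sends $u$ to the vector $v$ of least $W$-norm such that:

- $v=u$ outside $J$;
- $a\cdot v=0$ for material rows $a\in R$;
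- $c\cdot v=c\cdot u$ for capacity rows $c\in R$.

The move is *admissible* if some $x\ge0$ with support $J$ makes the capacity rows in $R$ tight and the gadget's other capacity rows slack. If the gadget has at most one capacity row, every move is admissible.

The *reset* $Z_j=[\emptyset;j]$ sets $v_j=0$ and is always admissible. If a capacity row $c$ has equal coefficients on $j$ and $l$, the *split* $[c;j,l]$ divides $u_j+u_l$ in fixed positive shares $\sigma_j+\sigma_l=1$.

Call a gadget *expanding* if a finite sequence of admissible moves sends a unit vector $e_j$ to $\gamma e_j$ with $|\gamma|>1$. We show that this implies (b).

Fix one release vector $x$ for each move. After an idle start, reset $j$ in a period with $g=e_j$, and then repeat the sequence. For each material row $a$ of the gadget, arrange the on-hand stock to be $a\cdot x$ when $a\in R$ and $a\cdot x+\varepsilon$ otherwise. Choose $\varepsilon>0$ below every value $a\cdot x$ with $a\in R$. Leftovers are then $0$ or $\varepsilon$, so the required receipts are nonnegative.

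Release these receipts one lead time earlier, which the idle start allows. The supplying components lie outside $K$ and occur in no gadget row. Keep all other items idle, and make all other rows slack through large capacities and initial stocks. Every item outside the gadget then has derivative zero. By Lemma 2, the derivative after $N$ repetitions is $\gamma^Ne_j$, proving exponential growth. If the plan then waits for the longest lead time and resets $j$, that period's cost has derivative $h_j\gamma^N$, provided end-item stocks are large.

We use the following *pumping* observation. If a row contains $j$ and $l$, a material move or an admissible split on that row, followed by a reset, sends $e_j$ to a nonzero multiple of $e_l$. Suppose moves starting from $e_j$ can make one coordinate arbitrarily large, and such transfers lead from that coordinate back to $j$. Then the gadget is expanding.

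It remains to prove that a cluster $K$ with a material row and no expanding gadget is nested or paired. We may assume $|K|\ge2$. Items are relabeled and rescaled within each gadget, and final resets are left implicit.

**Step 1: Shared material rows.** *If a row $r$ meets the support of a shared material row $a$ and also has an item outside it, then both are material rows with exactly two items.*

Choose three items on which $a=(1,1,0)$ and $r=(\rho,1,1)$ with $\rho\ge0$.

If $r$ is a capacity row, then $[a,r;2,3]$ followed by $Z_2$ sends $(1,0,y)$ to $(1,0,y+1)$. This pumps, so $r$ is a material row.

If the rows have two common items, we can take $\rho>0$. The moves $[r;3],[a;2],[r;1]$ give

$$(1,0,0)\mapsto(1,0,-\rho)\mapsto(1,-1,-\rho)\mapsto(1+1/\rho,-1,-\rho),$$

which expands. So they have exactly one common item.

If either row has at least three items, by symmetry there are four items on which $a=(1,1,0,0)$ and $r=(0,1,1,1)$. With $v_1=1$, each pass through $[a;2],[r;3],Z_2,[r;4]$ lowers $v_4$ by one. This pumps and proves the claim.

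**Step 2: Some material support has size strictly between $1$ and $|K|$.** Call a two-item material row an *edge*. Connectivity of $K$ and Step 1 give two intersecting edges with different supports. Let $H$ be their connected component in the graph of edges.

Suppose a shared row that is not an edge meets $H$. By Step 1, its support lies inside every edge that it meets. It therefore equals one edge and lies inside a different, adjacent edge, which is impossible. Hence $H=K$, and all shared rows are edges.

Transfer from $j$ to $l$ along an edge $a$ multiplies magnitudes by $a_j/a_l$. The product of these ratios around any cycle must be one, since otherwise one orientation expands. The items can therefore be rescaled so that every edge has equal coefficients. Thus $K$ is paired.

**Step 3: Every material support is a singleton or $K$, and some material row $a$ has support $K$.** Scale $a$ to all ones. Suppose a row $r$ equals $(1,\rho)$ on two items, with $\rho>1$.

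- If $r$ is a material row, $[r;1],[a;2]$ sends $e_2$ to $(-\rho,\rho)$.
- If $r$ is a capacity row, $[a,r;1,2]$ sends $e_2$ to $\frac{\rho}{\rho-1}(-1,1)$.

Both expand, so $K$ is binary.

Say that two capacity rows *cross* if their supports intersect without being nested. On three items they then read $c=(1,1,0)$ and $c'=(0,1,1)$. With unit capacities, $x=(\frac12,\frac12,\frac12)$ makes $[a,c,c';1,2,3]$ admissible. This move sends $e_2$ to $(-1,2,-1)$. Hence no rows cross, and $K$ is nested.

**Step 4: Every material row has one item.** Fix such a row $a=e_p$. All shared rows are now capacity rows.

*(i) If two rows cross, neither contains $p$.* Otherwise write them as $c=(1,1,0)$ and $c'=(0,1,1)$ with $p\in\{1,2\}$, and give them unit capacities. The splits $[c;1,2]$ and $[c';2,3]$ and the move $[a,c,c';1,2,3]$ are admissible, with all positive releases equal to $\frac12$. Starting from $e_1$, alternate the first split and the last move. The sum $v_1+v_2$ stays one. Each round changes $v_3$ by $-\sigma_1$ if $p=1$ and by $\sigma_2$ if $p=2$. This pumps.

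*(ii) Some capacity row $b$ has support $K$.* Among capacity rows containing $p$, take one with maximal support. If this support were not $K$, connectivity would give a row that meets it and leaves it. By maximality the two would cross, contradicting (i). Scale $b$ to all ones.

*(iii) Every capacity row $c$ is constant on its support.* Suppose not, and first let $c$ contain $p$. For a suitable item 1, rescaling turns $b$ and $c$, in some order, into $r=(1,1)$ and $r'=(1,\rho)$ on $(1,p)$, with $\rho>1$. With capacities $2$ and $1+\rho$, either row can be tight while the other is slack. The moves $[r;1,p]$ and $[a,r';1,p]$ send $e_1$ to $(\sigma_1+\rho\sigma_p)e_1$, which expands.

If $c$ does not contain $p$, write $c=(1,\rho,0)$ on $(1,2,p)$ with $\rho>1$. Give $b$ and $c$ capacities $1$ and $\frac12$. Then $[b;1,p]$ and $[a,b,c;1,2,p]$ are admissible. Applied in turn to $e_1$, they give $v_1=1+\sigma_p/(\rho-1)$, which again expands.

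*(iv) No two rows cross.* Otherwise, by (i) and (iii), we have $c=(1,1,0,0)$ and $c'=(0,1,1,0)$ on $(1,2,3,p)$. Give $b,c,c'$ capacities $1,\frac12,\frac12$. All splits $[b;j,p]$ are admissible. So is $[a,b,c,c';1,2,3,p]$, with all releases equal to $\frac14$. Applying $[b;1,p]$ and then this move sends $(1,-y,y,0)$ to $(1,-y-\sigma_p,y+\sigma_p,0)$. This pumps.

By (iii) and (iv), $K$ is nested. ∎

### Proof of Theorem 1(c)

Take a raw item $p_0$ and items $p_r,q_r,s_r$ for $1\le r<d$. Both $p_r$ and $q_r$ use one unit of $p_{r-1}$ and one unit of the raw item $s_r$. Each $p_r$ has a dedicated resource of capacity 2. The clusters are tame and the depth is $d$.

An impulse gives $v(p_0)=1$. Suppose $v(p_{r-1})=V$ and neither $p_r$ nor $q_r$ has been released. Repeat the following round, waiting for each release to arrive.

1. Supply the inputs of $p_{r-1}$ in excess and release two units of it. Only its capacity is tight, so its derivative stays $V$. Let $Q\ge2$ be its resulting stock.
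2. Raise the stock of $s_r$ to $Q-1$ and release $Q-1$ units of $q_r$. This gives $v(q_r)=-v(p_r)$.
3. Raise the stock of $s_r$ to $3/2$ and release one unit of $p_r$. This gives $v(p_r)=V-v(q_r)$.

Each round takes a bounded number of periods and adds $V$ to $v(p_r)$. Performing $N$ rounds for each $r$ in turn gives $v(p_{d-1})=N^{d-1}$ in $O(N)$ periods. Lemma 2 implements the plan. ∎

### Proof of Theorem 2

Take a shortest BOM path $1\to\dots\to r$, with $r\ge2$, whose endpoints use the given resource. It has no chords, and its interior items do not use that resource. Keep all other items idle. Make all rows slack except the resource and the material rows of $1,\dots,r-1$. After rescaling, the constraints are

$$x_1+\rho x_r\le1,\qquad x_{i+1}\le o_i\quad(i<r).$$

We wait for each release to arrive and apply Lemma 2.

A round starts with a stock of item 1 in $(0,2]$ and no stock of $2,\dots,r-1$. Normalize $v_1=1$. Releasing half a unit of item 1 in the impulse period sets up the first round.

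Release $2,\dots,r-1$ in turn, each exhausting its component. Release $r$ in boundedly many batches smaller than $1/\rho$, the last of which exhausts its component. Now $v_1=\dots=v_r=1$. Release item 1 alone at capacity, which preserves $v$ and leaves a stock of one. Fix $0<\delta<\min\{1,1/\rho\}$.

*Case $r\ge3$.* Release $\delta$ units of item 2. No row that it uses is tight, so $v_2=0$. Pass this batch down to item $r-1$, giving $v_{r-1}=0$. Then release $x_r=\delta$ and $x_1=1-\rho\delta$ together. The tight material row gives $v_r=0$, and the tight resource gives $v_1=1+\rho$.

*Case $r=2$.* Release $x_2=\delta$ and $x_1=1-\rho\delta$. Only the resource is tight, so $v$ becomes the vector $\sigma\propto(1/w_1,\rho/w_2)$ with $\sigma_1+\rho\sigma_2=1+\rho$. Outside the hyperplane $w_2=\rho w_1$, we have $\sigma_1\ne1$. If $\sigma_1>1$, end the round.

If $\sigma_1<1$, choose $\delta$ so that the stock $2-(1+\rho)\delta$ is not a multiple of $1/\rho$. Release item 2 alone at capacity until the stock lies in $(0,1/\rho)$. This preserves $v$. Then release both items so that both rows are tight. This gives $v_2=\sigma_1$ and $v_1=1+\rho(1-\sigma_1)>1$.

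In each case the round has bounded length, restores its starting conditions, and multiplies $v_1$ by a constant greater than one.

For the last assertion, take just two items with unit coefficients, unit lead times and equal weights. After the impulse, (2) sends $(u_1,u_2)$ to a vector whose entries belong to $\{0,u_1,u_2,(u_1+u_2)/2\}$. Hence $\Lambda$ is bounded. ∎

### Proof of Proposition 1

Let $z=B-E$. Then $o_1=2-z_1+z_2+z_3$, and the next shortfall is $z-x+(\xi_2+\xi_3,\xi_2,\xi_3)$. The stationarity condition is

$$\operatorname{diag}(2,6,3)(z-x)=(\lambda_1,\ \lambda_1+\mu-\nu,\ \lambda_2+\mu).$$

Here $\lambda_1,\lambda_2$ belong to the resources, $\mu$ to the material row, and $\nu$ to $x_2\ge0$. Substitution verifies the following periodic orbit.

| Period | $z$ | $o_1$ | $x$ | $(\lambda_1,\lambda_2,\mu,\nu)$ | $(\xi_2,\xi_3)$ |
|---|---|---|---|---|---|
| 1 | (12,4,10) | 4 | (3,1,2) | (18,24,0,0) | (0,0) |
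| 2 | (9,3,8) | 4 | (3,1,2) | (12,18,0,0) | (0,0) |
| 3 | (6,2,6) | 4 | (3,1,2) | (6,12,0,0) | (3,0) |
| 4 | (6,4,4) | 4 | (2,2,2) | (8,2,4,0) | (1,1) |
| 5 | (6,3,3) | 2 | (3,1,1) | (6,0,6,0) | (0,8) |
| 6 | (11,2,10) | 3 | (4,0,2) | (14,24,0,2) | (5,0) |
| 7 | (12,7,8) | 5 | (1,3,2) | (22,16,2,0) | (0,0) |
| 8 | (11,4,6) | 1 | (4,0,1) | (14,0,15,5) | (0,5) |

The tight rows are independent and have positive multipliers. Thus (2) applies with $g_t=e_1$. The first resource is always tight, so $v_1+v_2=0$ throughout.

Suppose a cycle starts with $v_3=y$.

- Periods 1–3 give $v=(\frac14,-\frac14,y)$.
- Period 4 gives $v_1=y-\frac14$.
- Period 5 gives $v_2+v_3=y-\frac14$, and period 6 changes nothing.
- Period 7 gives $v_1=-v_2=y-\frac14$.
- Period 8 gives $v_3=2y-\frac12$.

Starting from $y=0$ yields the stated derivative. Take $\alpha$ to be the probability of the eight listed demands. ∎

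### Proof of Proposition 2

**Dynamics.** Write $m_t=o_{1,t}$ and $y_t=o_{2,t}$. Item 1 is unconstrained, so $x_{1,1}=B_1-3e$ and $x_{1,t}=3\xi_{t-1}$ for $t\ge2$. In particular, $E_{1,t}\in[B_1-M,B_1]$.

Suppose $m_t,y_t\in[0,M]$, as holds initially. We have $E_{3,t}=(E_{1,t}-m_t-y_t)/3$ and $E_{2,t}=E_{3,t}+y_t$. The targets therefore satisfy $z_3\ge\beta_3$ and $|z_2-\beta_2|\le M$.

Since $z_2>M$, the row $x_2+2x_3\le m_t$ is tight. Along it, the derivative of $\frac12\|x-z\|_W^2$ in $x_3$ is $2w_2(z_2-x_2)-w_3(z_3-x_3)$, which is negative by (3). Thus $x_3=\min\{y_t,m_t/2\}$, and

$$m_{t+1}=x_{1,t},\qquad y_{t+1}=\max\{m_t-2y_t,\ y_t-m_t/2\}.\tag{4}$$

Both remain in $[0,M]$, so all inventories are bounded by induction. Moreover, $y_3=B_1-3e$ and $m_t=3\xi_{t-2}$ for $t\ge3$.

**(a)** Let primes denote derivatives in $B_1$, so $y_3'=1$. For $t\ge3$, equation (4) multiplies $y_t'$ by $-2$ if $y_t<m_t/2$, and by $1$ if $y_t>m_t/2$. Call a period of the first kind *doubling*. All slopes are nonzero, so ties before period $T$ occur at only finitely many values of $B_1$.

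Every other period lowers $y_t$ by at least $m/2$ and leaves it positive. Any $L$ consecutive periods therefore include a doubling period. This proves (a).

**(b)** For $t\ge3$, the cost in period $t$ is

$$\ell_t=h_2(y_t-m_t/2)^++h_3(E_{3,t}-\xi_t)^++p(\xi_t-E_{3,t})^+,$$

where $E_{3,t}=(B_1-3\xi_{t-1}-m_t-y_t)/3$. Ties have probability zero. Indeed, $m_t$ has a density and is independent of $y_t$, and $\xi_t$ has a density and is independent of $E_{3,t}$.

By (4), $y_4$ is a function of $3\xi_1-2(B_1-3e)$. Since the demand density has bounded variation, the law of $y_4$ is Lipschitz in $B_1$ in total variation. For $t\ge4$, $\ell_t$ is a function of $(B_1,y_4,\xi_2,\xi_3,\dots)$. Uniformly in $t$, this function is bounded and Lipschitz in its first argument. As $y_4$ is independent of $(\xi_2,\xi_3,\dots)$, it follows that $\mathbb E\ell_t$ is Lipschitz in $B_1$ uniformly in $t$. The first three costs are Lipschitz on every path, so $\mathbb EV_T$ is Lipschitz uniformly in $T$.

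For fixed $T$, $V_T$ has a deterministic Lipschitz constant. Dominated convergence gives $\mathbb EV_T'=(\mathbb EV_T)'$, which is therefore bounded in $T$.

For large $T$, almost every path has a doubling period $t\in\{T-L+1,\dots,T\}$. There the first term of $\ell_t$ vanishes, so

$$|tV_t'-(t-1)V_{t-1}'|=|\ell_t'|\ge\tfrac13\min\{h_3,p\}\,(|y_t'|-1).$$

By (a), $\sum_{t=T-L}^T(V_t')^2\ge\kappa_1 4^{T/L}/T^2$ almost surely, for a constant $\kappa_1>0$. Taking expectations and subtracting the bounded squared means completes the proof. ∎
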